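\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\esinf}{ess\,inf}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\LR}{\mathsf{L}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\h}{\mathsf{h}}

\begin{document}
\title{A One-Sample Proof of Shewhart Optimality\\ in Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moustakides showed that, for a prescribed mean time to false alarm, Shewhart tests maximize the worst-case probability of immediately detecting a change in a hidden Markov model. His result covers four assumptions on what the mechanism imposing the change can see. We give a short proof. Every admissible stopping time has an instant at which its conditional false alarm probability is small, and at that instant it acts as a test on a single observation. The Neyman--Pearson inequality then settles all four cases, without any optimal stopping theory.
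\end{abstract}

\section{Introduction}
Let $\{z_t\}_{t\geq0}$ be an unobserved Markov chain and $\{\xi_t\}_{t\geq1}$ a stream of observations. Through some time $\tau\geq0$ the two are independent. The observations are then i.i.d.\ with pdf $\f_\infty$, and the chain moves with transition pdf $\g_\infty(z'|z)$, starting from a stationary pdf $\g_\infty(z)$. From time $\tau+1$ on, the chain moves with transition pdf $\g_0(z'|z)$ and, given the chain, each $\xi_t$ is drawn independently from $\f_0(\cdot|z_t)$. All pdfs are known and refer to $\sigma$-finite measures. We write $\Pro_t$ for the law of the data when $\tau=t$, and $\Pro_\infty,\Exp_\infty$ for the law and expectation when nothing changes.

A detector is a stopping time $T\in\{0,1,\ldots,\infty\}$. It may randomize through a sequence $U=(U_1,U_2,\ldots)$ of i.i.d.\ uniform variables on $(0,1)$, independent of the data. Thus the event $\{T\leq t\}$ is determined by
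\[
X_t=(U,\xi_1,\ldots,\xi_t).
\]

Moustakides \cite{M19} found the detectors most likely, in the worst case, to stop on the first altered observation. Our purpose is to give a simpler proof of his result, stated below as Theorem~\ref{th:2}. The proof is self-contained.

\section{Performance Measure}
In \cite{M19} the time of change is chosen by a mechanism whose information at time $t$ is one of the following $\sigma$-algebras.
\smallskip

\noindent i)~None of the data: $\cG_t^{\rm i}$ is trivial.

\noindent ii)~The observations: $\cG_t^{\rm ii}=\sigma\{\xi_1,\ldots,\xi_t\}$.

\noindent iii)~The states: $\cG_t^{\rm iii}=\sigma\{z_0,\ldots,z_t\}$.

\noindent iv)~Both: $\cG_t^{\rm iv}=\sigma\{\xi_1,\ldots,\xi_t,z_0,\ldots,z_t\}$.
\smallskip

\noindent For $l={\rm i,ii,iii,iv}$ the criterion is
\begin{equation}
\cP_l(T)=\inf_{t\geq0}\,\esinf\,\Pro_t(T=t+1\,|\,T>t,\cG_t^l),
\label{eq:crit}
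\end{equation}
and the problem, for a given $\gamma>1$, is to
\begin{equation}
\text{maximize }\cP_l(T)\quad\text{subject to }\Exp_\infty[T]\geq\gamma.
\label{eq:prob}
\end{equation}
In \eqref{eq:crit}, $t$ ranges over the instants with $\Pro_\infty(T>t)>0$, and the essential infimum refers to $\Pro_t(\cdot\,|\,T>t)$. The definitions printed in \cite{M19} list the states from $z_1$, but the proof there treats $z_t$ as known to the mechanism at $t=0$ too. We follow the proof; Section~\ref{sec:ex} shows that the result fails otherwise.

An almost sure lower bound survives conditional averaging, so
\begin{equation}
\cP_{\rm ii}(T)\leq\cP_{\rm i}(T),\qquad \cP_{\rm iv}(T)\leq\cP_{\rm iii}(T).
\label{eq:order}
\end{equation}
The constraint in \eqref{eq:prob} will enter only through the next lemma.

\begin{lemma}\label{lem:1}
If $\gamma\leq\Exp_\infty[T]\leq\infty$, then some $t\geq0$ satisfies $\Pro_\infty(T>t)>0$ and
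\[
\Pro_\infty(T=t+1\,|\,T>t)\leq1/\gamma.
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Detection probability as an objective goes back to Bojdecki \cite{Boj}. For independent observations, the test of Shewhart \cite{Shew} was proved optimum under Criterion~i) by Pollak and Krieger \cite{PK} and under Criterion~ii) by Moustakides \cite{M14}, who went on to Markov \cite{M15} and hidden Markov \cite{M19} data. The proof in \cite{M19} changes measure to bound \eqref{eq:crit} by a ratio of expectations, randomizes at time $0$ to make the constraint an equality, and then appeals to the solution of an infinite-horizon optimal stopping problem. Heydari and Tajer take the same route for transient changes \cite{HT18} and, recently, for longer detection windows \cite{TH26}. We need none of these three steps.

The tools we use instead are classical. Lemma~\ref{lem:1} is the one-step case of an observation that Lai \cite{Lai} used for asymptotic bounds on the detection delay. The final inequality is that of Neyman and Pearson \cite{NP}, applied to a least favorable mixture as in the theory of maximin tests \cite[Ch.~8]{LR}. What we add is the reduction in Theorem~\ref{th:1}, which joins the two for all four criteria. We have not seen the proof in \cite{PK} and claim no priority in the setting treated there.

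\section{Candidate Tests}
If the change occurs while the chain is in state $z$, the next observation has pdf
\[\textstyle
\h(x|z)=\int\f_0(x|z')\g_0(z'|z)\,dz'.
\]
Put $Y_t=(z_0,\ldots,z_t,\xi_{t+1})$. Under $\Pro_t$ the joint pdf of $\xi_1,\ldots,\xi_t$ and $Y_t$ is
\begin{equation}
\Big[\prod_{s=1}^t\f_\infty(\xi_s)\Big]
\Big[\g_\infty(z_0)\prod_{s=1}^t\g_\infty(z_s|z_{s-1})\Big]\h(\xi_{t+1}|z_t).
\label{eq:joint}
\end{equation}
Under $\Pro_\infty$ the last factor becomes $\f_\infty(\xi_{t+1})$. Hence under both measures $X_t$ has the same law, $X_t$ is \emph{independent} of $Y_t$, and $z_t$ has pdf $\g_\infty$.

A \emph{one-sample test} is a measurable function $\psi$ of one observation with values in $[0,1]$. Its size and its power in state $z$ are
\[\textstyle
F_\psi=\int\psi(x)\f_\infty(x)\,dx,\quad
D_\psi(z)=\int\psi(x)\h(x|z)\,dx.
\]
Repeating it gives the memoryless detector
\[
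\TS_\psi=\inf\{t\geq1:U_t<\psi(\xi_t)\},
\]
which is geometric under $\Pro_\infty$ with mean $1/F_\psi$. The event $\{\TS_\psi>t\}$ involves only $(U_s,\xi_s)_{s\leq t}$. By \eqref{eq:joint}, given this event and $\cG_t^{\rm iv}$, the $\Pro_t$-probability of stopping at $t+1$ is $D_\psi(z_t)$. Given this event and $\cG_t^{\rm ii}$, the state $z_t$ still has pdf $\g_\infty$. Therefore
\begin{equation}
\cP_l(\TS_\psi)=
\begin{cases}
\int D_\psi(z)\g_\infty(z)\,dz,&l={\rm i,ii},\\[2pt]
\esinf_z D_\psi(z),&l={\rm iii,iv},
\end{cases}
\label{eq:perf}
\end{equation}
where the essential infimum refers to $\g_\infty$.

The two Shewhart tests of \cite{M19} are built from the mixtures
\[\textstyle
\bar\f_0^1(x)=\int\h(x|z)\g_\infty(z)\,dz,\quad
\bar\f_0^2(x)=\int\h(x|z)\,\pi(dz),
\]
where $\pi$ is a distribution on the states. For $j=1,2$ let
\[
\varphi_j=\ind{\bar\f_0^j>\nu_j\f_\infty}+\rho_j\ind{\bar\f_0^j=\nu_j\f_\infty}.
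\]
Here $\nu_j\geq0$ is a $(1-1/\gamma)$-quantile of $\LR_j=\bar\f_0^j/\f_\infty$ under $\f_\infty$, and $\rho_j\in[0,1]$ is chosen to make $F_{\varphi_j}=1/\gamma$. Set
\[\textstyle
\TS_j=\TS_{\varphi_j},\qquad\beta_j=\int\varphi_j\bar\f_0^j\,dx,
\]
so that $\Exp_\infty[\TS_j]=\gamma$. When $\LR_j$ has no atoms we can take $\rho_j=1$, and $\TS_j$ stops as soon as $\LR_j(\xi_t)\geq\nu_j$.

As in \cite{M19}, the second test is defined with a $\pi$ that is concentrated on the states minimizing $D_{\varphi_2}$. Since $\beta_2=\int D_{\varphi_2}\,d\pi$, this requirement reads
\begin{equation}
D_{\varphi_2}(z)\geq\beta_2\quad\text{for all }z.
\label{eq:lf}
\end{equation}
Also, $\pi$ must sit on states that the chain can occupy. Either of the following meanings will do.
\smallskip

\noindent a)~$\pi$ has a density with respect to the stationary law.

\noindent b)~The state space is Euclidean, $\h(x|z)$ is continuous in $z$ for every $x$, and $\pi$ is carried by the topological support of the stationary law.
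\smallskip

\noindent Case a) is the one used in the proof in \cite{M19}. We add b) to cover the point mass in the example of that paper.

\section{Max-Min Optimality}
We first show that any single instant in the life of a detector supplies a memoryless detector whose worst-case detection probability is at least as large.

\begin{theorem}\label{th:1}
Let $T$ be a detector and let $\Pro_\infty(T>t)>0$. There is a one-sample test $\psi_t$ of size
\[
F_{\psi_t}=\Pro_\infty(T=t+1\,|\,T>t)
\]
such that $\cP_l(T)\leq\cP_l(\TS_{\psi_t})$ for $l={\rm i,ii,iii,iv}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

At the instant provided by Lemma~\ref{lem:1} this test has size at most $1/\gamma$. It only remains to compare it with $\varphi_j$, which gives the main result of \cite{M19}.

\begin{theorem}\label{th:2}
Let $j=1$ for $l={\rm i,ii}$. Let $j=2$ for $l={\rm iii,iv}$, with $\pi$ satisfying \eqref{eq:lf} and either a) or b). Every detector with $\Exp_\infty[T]\geq\gamma$ obeys
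\[
\cP_l(T)\leq\beta_j=\cP_l(\TS_j).
\]
Hence $\TS_j$ solves \eqref{eq:prob}.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The proof makes no exception for randomized detectors, for $\Exp_\infty[T]=\infty$, or for post-change laws that are not absolutely continuous with respect to the nominal ones.

Although we do not need them, the two intermediate theorems of \cite{M19} also follow. They concern the ratio
\[
R_j(T)=\Exp_\infty[\LR_j(\xi_T)]/\Exp_\infty[T],
\]
where $0<\Exp_\infty[T]<\infty$, $\bar\f_0^j=\LR_j\f_\infty$ and $\LR_j(\xi_0)=0$. Average the tests of Theorem~\ref{th:1} with the survival weights that appear in \cite{TH26}:
\[\textstyle
\bar\psi=\sum_{t\geq0}\Pro_\infty(T>t)\,\psi_t\big/\Exp_\infty[T].
\]
Identity \eqref{eq:key} of the Appendix gives
\[\textstyle
\Pro_\infty(T>t)\int\psi_t\bar\f_0^j\,dx=\Exp_\infty[\LR_j(\xi_{t+1})\ind{T=t+1}],
\]
so $R_j(T)=\int\bar\psi\,\bar\f_0^j\,dx$. By Theorem~\ref{th:1} and \eqref{eq:mix}, each $\int\psi_t\bar\f_0^j\,dx$ is at least $\cP_l(T)$. Thus $\cP_l(T)\leq R_j(T)$, with equality for $T=\TS_j$, where every $\psi_t$ is $\varphi_j$. This is \cite[Thm.~1]{M19}. Moreover $F_{\bar\psi}=\Pro_\infty(T>0)/\Exp_\infty[T]$, so \eqref{eq:np} gives $R_j(T)\leq\beta_j$ whenever $\Exp_\infty[T]\geq\gamma$. This is \cite[Thm.~2]{M19}.

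\section{Example}\label{sec:ex}
The Gaussian model of \cite{M19} has $\f_\infty=\cN(0,1)$ and $\f_0(\cdot|z)=\cN(z,1)$. Both transition pdfs are $\cN(m(z),\sigma^2)$, where $m(z)=(1-\alpha)\mu+\alpha z$. We take $0<|\alpha|<1$ and $\sigma>0$. Then $\h(\cdot|z)=\cN(m(z),s^2)$ with $s=\sqrt{1+\sigma^2}$. For $a>0$ the test $\ind{|x|\geq a}$ has power
\begin{equation}\textstyle
\Phi\big(\frac{m(z)-a}{s}\big)+\Phi\big(\frac{-m(z)-a}{s}\big),
\label{eq:power}
\end{equation}
where $\Phi$ is the standard normal distribution function. This is strictly increasing in $|m(z)|$.

Let $\pi$ be the point mass at the zero of $m$. Then $\bar\f_0^2=\cN(0,s^2)$, so $\varphi_2=\ind{|x|\geq c}$ with $2\Phi(-c)=1/\gamma$, and $\beta_2=2\Phi(-c/s)$. Condition \eqref{eq:lf} follows from \eqref{eq:power}. Condition b) holds because $\h$ is continuous and the stationary law is a nondegenerate Gaussian. By Theorem~\ref{th:2}, stopping when $|\xi_t|\geq c$ is optimum under Criteria iii) and iv).

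This model also shows why the mechanism must see $z_0$. Suppose that $\cG_0^{\rm iii}$ and $\cG_0^{\rm iv}$ were trivial. Let $T$ compare $|\xi_1|$ with $a$ and every later $|\xi_t|$ with $b$, so that
\[\textstyle
\Exp_\infty[T]=1+\frac{1-2\Phi(-a)}{2\Phi(-b)}.
\]
The term $t=0$ of \eqref{eq:crit} would be the stationary mean of \eqref{eq:power}. This exceeds $\beta_2$ at $a=c$, hence also at some $a>c$. For that $a$ and $b=c$ we have $\Exp_\infty[T]>\gamma$, so some $b\in(0,c)$ is still admissible. All terms with $t\geq1$ then equal $2\Phi(-b/s)>\beta_2$, and $T$ would beat $\TS_2$.

Nor can the hypotheses on $\pi$ be omitted. Keep the same $\f_\infty$ and $\f_0$, but let the state be discrete and constant in time. If the states are $\pm1$ and $\g_\infty$ is concentrated at $+1$, the uniform $\pi$ satisfies \eqref{eq:lf}. It yields a two-sided test, which the one-sided test beats, so a condition such as a) or b) is needed. If the states are $1+1/n$, $n\geq1$, every $\pi$ yields a one-sided test whose power has no minimum. The existence of $\pi$ is therefore an assumption, here as in \cite{M19}. Lemma~\ref{lem:1} and Theorem~\ref{th:1} reduce \eqref{eq:prob} to a one-sample problem even when it fails.

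\section{Conclusion}
Before the change, the observations say nothing about the hidden state. A detector's memory therefore serves only to randomize its next decision. Examining that decision at one well-chosen instant reduces the optimality of the Shewhart tests, under all four criteria, to the Neyman--Pearson inequality.

\appendix
\noindent\textbf{Proof of Lemma~\ref{lem:1}:}
Suppose that $\Pro_\infty(T=t+1)>\Pro_\infty(T>t)/\gamma$ for every $t$ with $\Pro_\infty(T>t)>0$. There is such a $t$ because $\Exp_\infty[T]>0$. Summing over these $t$,
\[\textstyle
1\geq\sum_t\Pro_\infty(T=t+1)>\Exp_\infty[T]/\gamma\geq1,
\]
where the middle inequality is strict because the larger series converges. This is a contradiction.\hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:1}:}
Write $\ind{T=t+1}=d(X_t,\xi_{t+1})$ with $d$ measurable and $\{0,1\}$-valued, and average out the past:
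\[
\psi_t(x)=\Exp_\infty[d(X_t,x)\,|\,T>t].
\]
The event $\{T>t\}$ depends on $X_t$ alone. After conditioning on it, by \eqref{eq:joint}, $X_t$ is still independent of $Y_t$ and still has the same law under $\Pro_t$ and $\Pro_\infty$, while the law of $Y_t$ is unchanged. So, for $\Pro=\Pro_t$ and for $\Pro=\Pro_\infty$, Fubini's theorem gives
\begin{equation}
\Pro(T=t+1\,|\,T>t,Y_t)=\psi_t(\xi_{t+1}).
\label{eq:key}
\end{equation}
Under $\Pro_\infty$, taking the mean gives the stated size. Under $\Pro_t$, integrating out $\xi_{t+1}$ gives
\[
\Pro_t(T=t+1\,|\,T>t,\cG_t^{\rm iii})=D_{\psi_t}(z_t),
\]
with $z_t$ distributed as $\g_\infty$. The mean of this variable is an upper bound for $\cP_{\rm i}(T)$, and its essential infimum is an upper bound for $\cP_{\rm iii}(T)$. Now apply \eqref{eq:order} and \eqref{eq:perf}.\hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:2}:}
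Every one-sample test $\psi$ satisfies
\begin{equation}\textstyle
\cP_l(\TS_\psi)\leq\int\psi\,\bar\f_0^j\,dx.
\label{eq:mix}
\end{equation}
For $j=1$ this is an equality, by \eqref{eq:perf}. For $j=2$ the right side is $\int D_\psi\,d\pi$, so it suffices that the $\g_\infty$-null set $\{z:D_\psi(z)<\esinf D_\psi\}$ be $\pi$-null. Under a) this is immediate. Under b), $D_\psi$ is continuous, since pointwise convergence of pdfs to a pdf implies $L^1$ convergence (Scheff\'e's lemma). The null set is then open and so misses the support.

For $\psi=\varphi_j$ we have equality in \eqref{eq:mix}, by \eqref{eq:lf} when $j=2$. Thus $\cP_l(\TS_j)=\beta_j$.

Next, $(\varphi_j-\psi)(\bar\f_0^j-\nu_j\f_\infty)\geq0$ pointwise. If $F_\psi\leq1/\gamma$, integration gives
\begin{equation}\textstyle
\beta_j-\int\psi\,\bar\f_0^j\,dx\geq\nu_j\big(1/\gamma-F_\psi\big)\geq0.
\label{eq:np}
\end{equation}
Finally, take $t$ from Lemma~\ref{lem:1}, so that $F_{\psi_t}\leq1/\gamma$. Theorem~\ref{th:1}, \eqref{eq:mix} and \eqref{eq:np} yield
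\[\textstyle
\cP_l(T)\leq\cP_l(\TS_{\psi_t})\leq\int\psi_t\,\bar\f_0^j\,dx\leq\beta_j,
\]
as required.\hfill\qedsymbol

\end{document}
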